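\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tb}{\tau^{\bullet}}
\newcommand{\off}{\theta_{\mathrm{off}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{Finite Time Synchronization of Analytic Delayed Networks via Nonresonant Intermittent Control with Arbitrarily Short Control Spans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long delay feeds past errors back into a network while an intermittent controller rests. We prove that nonlinear networks can nevertheless be synchronized exactly with arbitrarily short control spans. The model is assumed known and real analytic, with generic constant delays, invertible couplings along certain extremal cycles, and an actuator at every node. The delay graph of $n$ nodes determines at most $n$ echo lags, and the schedule must not resonate with them. A periodic schedule of any positive width qualifies if the ratio of each lag to the period is irrational. Then any slave close enough to a bounded, possibly chaotic, master can be synchronized in a uniform finite time. Two solutions attracted by the same compact $\omega$-limit set can be synchronized by an arbitrarily small control. For such neural networks with bounded sigmoidal activations and short enough rest spans, a quantized controller with a planned set point has a settling time independent of the slave's initial values. Examples show that nonresonance and invertibility cannot be omitted.
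\end{abstract}

\section{Introduction}
Finite time stability \cite{BB} requires an error to become exactly zero, and fixed time stability \cite{Pol} adds a settling time that is bounded over all initial values. For the error between a master and a slave network, these properties are called finite time synchronization (FnTSyn) and fixed time synchronization (FxTSyn). In a delayed network, a whole segment of error history has to be removed.

{\bf Intermittent control.} Under aperiodically intermittent control (AIC), the input vanishes on recurrent rest spans. Exponential synchronization is known in this setting for both small and large delays \cite{LC}, and finite time criteria were proposed in \cite{Mei,Jing}, among others. Liu and Ma \cite{LM} observed that several finite time designs for delayed networks keep an input active during the rest spans. They gave a delay-free quantized control (QC) that is switched off completely, under the hypothesis that \emph{all delays are shorter than every control span}. Larger delays and fixed time convergence were left open. Their hypothesis lets a single control span erase the whole memory. Without it, an error that has just been set to zero can be excited again in the next rest span.

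{\bf Controllability.} For linear time-invariant delayed systems whose input is always available, exact steering to zero has been studied through spectral conditions \cite{Col,OP,BRS}. Recent fixed time designs for large delays also concern linear plants \cite{ZFW}. These methods do not cover synchronization to a chaotic master, where the error equation is nonlinear and its linearization is neither time-invariant nor periodic.

{\bf We ask whether a nonlinear network can be synchronized exactly, by any controller, when its delays are far longer than the control spans.} We answer this for analytic networks under Assumptions \ref{a1}--\ref{a3}: generic constant delays, invertible extremal couplings, and a nonresonant schedule at every node. The contributions are as follows.

{\bf (1) The bound on the delays is replaced by a nonresonance condition.} Theorem \ref{t1} gives local FnTSyn, uniformly over masters with a given bound. The control spans may be arbitrarily short, the delays and rest spans may be arbitrarily long, and the nodes may take turns to be controlled.

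{\bf (2) On an attractor, arbitrarily small inputs suffice.} Theorem \ref{t2} removes the smallness of the initial error when master and slave approach the same compact $\omega$-limit set.

{\bf (3) FxTSyn via AIC and QC is obtained for large delays.} Theorem \ref{t3} treats neural networks (NNs) with activations such as $\tanh$ and arbitrary initial values of the slave. It needs an upper bound on the rest spans, which does not depend on the delays.

These results do not contain those of \cite{LM}, where delays may vary in time and activations need only be Lipschitz. Our controllers use the model and an exact measurement of the histories, and their constants come from compactness arguments.

The proof works in spaces where the required number of derivatives is a convex function of time. In these spaces the linearized network can be inverted without loss of derivatives, so a contraction handles the nonlinearity. Several ideas are borrowed. Combining a condition on rays with compactness and unique continuation is the method of Bardos, Lebeau and Rauch for waves \cite{BLR}. Orders obtained from an assignment problem appear in Pryce's structural analysis \cite{Pry}; see \cite{AU} for matchings in delayed equations. Our critical slopes correspond to the distribution diagram of an exponential polynomial \cite{BC}. Deriving analyticity from a finite-dimensional reduction, and then unique continuation, is in the spirit of \cite{HR,JL1}. Steering along an attractor goes back to \cite{OGY} and is used for waves in \cite{JL2}.

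Section \ref{s2} gives the model and the assumptions. Section \ref{s3} proves the general theorems, and Section \ref{s4} applies them to NNs. Section \ref{s5} contains examples, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}
The network has nodes $1,\dots,n$ with states in $\R^{\nu}$, and a finite set $\mathcal A$ of arcs. Arc $a$ goes from node $j(a)$ to node $i(a)$ and has a constant delay $\tau_a\in[0,\tb]$. Loops and parallel arcs are allowed. Put $x[t]=(x_{j(a)}(t-\tau_a))_{a\in\mathcal A}$. The master and the slave are
\begin{align}
\dot x_i(t)&=F_i(x[t]),\label{master}\\
\dot y_i(t)&=F_i(y[t])+u_i(t).\label{slave}
\end{align}
Each $F_i:(\R^{\nu})^{\mathcal A}\to\R^{\nu}$ is \emph{real analytic} and depends only on the arguments with $i(a)=i$. We write $\partial_aF_i$ for its Jacobian in argument $a$.

The error is $e=y-x$, and $|\cdot|$ is the $\infty$-norm. The history of $x$ on $[t-\tb,t]$ is $x_t$, with supremum norm $\|x_t\|$. Initial histories are continuous. The letter $C$ denotes constants that may change between estimates.

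\begin{definition}
An AIC schedule assigns to node $i$ a set $E_i=\bigcup_{k\ge0}[t^i_{2k},t^i_{2k+1}]$, where $0\le t^i_0<t^i_1<\cdots\to\infty$. These intervals are the control time spans (CTS), and the remaining intervals of $[0,\infty)$ are the rest time spans (RTS). A locally bounded measurable control is \emph{admissible} if $u_i=0$ outside $E_i$. It achieves FnTSyn if $e(t)=0$ for all large $t$.
\end{definition}

\begin{definition}
A \emph{packing} $\Gamma$ is a set of arcs, possibly empty, that forms node-disjoint directed cycles. Let $|\Gamma|$ be its number of arcs and $\tau(\Gamma)$ its total delay. It is \emph{optimal at} $\kappa>0$ if it attains
\begin{align}
\Lambda(\kappa)=\max_{\Gamma}\big(\kappa\tau(\Gamma)-|\Gamma|\big).
\end{align}
\end{definition}

\begin{assumption}\label{a1}
Some cycle has positive delay, and at most two packings are optimal at each $\kappa>0$.
\end{assumption}

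The function $\Lambda$ is convex and piecewise affine, with corners $0<\kappa_1<\dots<\kappa_r$. A packing that is optimal inside an affine piece is optimal on its closure. By Assumption \ref{a1}, each piece therefore has exactly one optimal packing. Call these $\Gamma_0=\emptyset,\Gamma_1,\dots,\Gamma_r$. Their sizes increase strictly, so $1\le r\le n$. The \emph{echo lags} are
\begin{align}
h_\ell=\tau(\Gamma_\ell)-\tau(\Gamma_{\ell-1})\in(0,n\tb],\quad \ell=1,\dots,r.
\end{align}

\begin{assumption}\label{a2}
For $a\in\Gamma_1\cup\dots\cup\Gamma_r$, the matrix $\partial_aF_{i(a)}$ is invertible everywhere.
\end{assumption}

\begin{assumption}[Nonresonance]\label{a3}
There are an integer $N$ and $\epsilon>0$ such that, for all $i$, $\ell$ and $t\ge0$, some $k\in\{0,\dots,N\}$ satisfies
\begin{align}
[t+kh_\ell-\epsilon,\ t+kh_\ell+\epsilon]\subset E_i.
\end{align}
\end{assumption}

\begin{remark}
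On a graph with a cycle, Assumption \ref{a1} holds for all delay vectors outside finitely many hyperplanes. Indeed, suppose that three packings are optimal at one $\kappa$. If two have equal size, they have equal total delay. Otherwise the middle total delay is a convex combination of the other two, with coefficients fixed by the sizes. This relation is nontrivial, since three distinct $0$--$1$ vectors are never collinear.

One may also regard the whole system as a single node. Then any system $\dot x=F(x(t),x(t-\tau_1),\dots,x(t-\tau_m))$ with $0<\tau_1<\dots<\tau_m$ satisfies Assumption \ref{a1}. The only echo lag is $\tau_m$, and Assumption \ref{a2} concerns only the last argument.
\end{remark}

\begin{remark}
Assumption \ref{a3} holds for schedules of period $T$, with any phases and \emph{any} width $\theta>0$, if every $h_\ell/T$ is irrational. The reason is that sufficiently many consecutive multiples of $h_\ell$ are $\theta/4$-dense modulo $T$. It also holds for every aperiodic schedule containing such a schedule. For a single node, it follows from the conditions of \cite{LM}: bounded RTS, and $\tb$ below the infimum of the CTS.
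\end{remark}

We use two known facts. The first combines strict complementarity in linear programming with the integrality of the bipartite matching polytope.

\begin{lemma}[\cite{Sch}]\label{dual}
Let a finite bipartite multigraph have a perfect matching. Let edge $a$ join the left vertex $i(a)$ to the right vertex $j(a)$ and have weight $\omega_a$. There are numbers $c_j,\hat c_i$ with $c_{j(a)}-\hat c_{i(a)}\ge\omega_a$ for all $a$, where equality holds exactly when $a$ lies in a perfect matching of maximum weight.
\end{lemma}

\begin{lemma}[cf.\ \cite{Nus}]\label{ana}
A solution of (\ref{master}) that is defined and bounded on $\R$ is real analytic.
\end{lemma}
\begin{proof}
On a compact set containing all $x[t]$, we have $|\partial^\alpha F|\le A|\alpha|!\,b^{|\alpha|}$ for some $A,b>0$. Let $m$ be the number of scalar arguments of $F$, and let $\dot\psi=A/(1-mb\psi)$, $\psi(0)=0$. The chain rule and induction give $\sup_t|x^{(k)}(t)|\le\psi^{(k)}(0)$ for $k\ge1$. Since $\psi$ is analytic at $0$, the claim follows.
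\end{proof}

\section{FnTSyn under AIC with large delays}\label{s3}
\begin{theorem}\label{t1}
Suppose Assumptions \ref{a1}--\ref{a3} hold. For every $R>0$ there are $\delta,C^\star,T^\star>0$ with the following property. Let $t_0\ge0$, let $x$ solve (\ref{master}) for $t\ge t_0$ with $|x|\le R$ on $[t_0-\tb,\infty)$, and let $\|e_{t_0}\|\le\delta$. Then a continuous admissible control gives
\begin{align}
&e(t)=0,\quad u(t)=0,&& t\ge t_0+T^\star,\\
&|e(t)|+|u(t)|\le C^\star\|e_{t_0}\|,&& t\ge t_0.\label{cost}
\end{align}
\end{theorem}

\begin{remark}
Consequently, for a bounded master and any initial history of the slave, FnTSyn is achievable if and only if some admissible control gives $\liminf_{t\to\infty}\|e_t\|=0$. Under Assumptions \ref{a1}--\ref{a3}, every asymptotic synchronization scheme for a bounded master can thus be completed to a finite time one.
\end{remark}

We first choose the orders of smoothness, then solve the linearized equation, and finally return to the nonlinear one.

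\subsection{Orders of smoothness}
Add to $\mathcal A$ a symbol $D_i$ for each derivative $\dot x_i$, with $i(D_i)=j(D_i)=i$ and delay $0$. Arcs and these symbols are called \emph{terms}. Put $o_a=0$ for an arc and $o_{D_i}=1$. View term $a$ as an edge between equation $i(a)$ and variable $j(a)$.

The perfect matchings of this bipartite graph are exactly the packings $\Gamma$, completed by the $D_i$ of the nodes that $\Gamma$ misses. For the edge weights $\kappa\tau_a+o_a$, such a matching has weight $n+\kappa\tau(\Gamma)-|\Gamma|$. Let $M_\ell$ be the matching of $\Gamma_\ell$.

\emph{The symmetric difference of $M_{\ell-1}$ and $M_\ell$ is a single alternating cycle.} Indeed, at $\kappa_\ell$, switching $M_{\ell-1}$ along any one of its cycles cannot increase the weight, and the changes sum to zero. Each switch therefore gives a maximizer, and two cycles would contradict Assumption \ref{a1}.

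\begin{lemma}\label{orders}
Let $S$ be large and $L=(2r+1)S$. There are $\eta>0$ and Lipschitz functions $\sigma_j,\rho_i$, positive on $[-\tb,\infty)$, whose slacks
\begin{align}
s_a(t)=\sigma_{j(a)}(t-\tau_a)-o_a-\rho_{i(a)}(t)
\end{align}
are nonnegative for all terms and times. Moreover,
\begin{align}\label{slack}
s_a=0\ \ (a\in M),\qquad s_a\ge\eta\ \ (a\notin M\cup M')
\end{align}
in each of the following zones:
\begin{itemize}
\item $t\le3S/4$, with $M=M'=M_0$;
\item $t\ge L-3S/4$, with $M=M'=M_r$;
\item $|t-pS|\le3S/4$ for $p=1,\dots,2r$, with $M=M_{\lfloor p/2\rfloor}$ and $\{M,M'\}=\{M_{\ell-1},M_\ell\}$, where $\ell=\lceil p/2\rceil$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $0<\lambda_0<\dots<\lambda_{2r}$ with $\lambda_{2\ell-1}=\kappa_\ell$. Lemma \ref{dual} gives numbers $c^p_j,\hat c^p_i$ such that
\begin{align*}
s^p_a=c^p_{j(a)}-\hat c^p_{i(a)}-\lambda_p\tau_a-o_a\ge0.
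\end{align*}
Equality holds exactly on $M_\ell$ if $p=2\ell$, and exactly on $M_{\ell-1}\cup M_\ell$ if $p=2\ell-1$. Let $\eta$ be the least positive $s^p_a$.

Take affine functions $\mu_p$ of slope $\lambda_p$ with
\begin{align}\label{mu}
\mu_p(t)-\mu_{p-1}(t)=(\lambda_p-\lambda_{p-1})(t-pS).
\end{align}
Define $\sigma_j=\max_p(\mu_p+c^p_j)$ and $\rho_i=\max_p(\mu_p+\hat c^p_i)$. Adding one constant to all $\mu_p$ ensures positivity. We have
\begin{align*}
s_a=\max_p(\mu_p+\hat c^p_{i(a)}+s^p_a)-\max_p(\mu_p+\hat c^p_{i(a)}).
\end{align*}
If $p'$ attains the first maximum at $t$ and $p''$ attains the second, then
\begin{align}\label{between}
0\le s^{p''}_a\le s_a(t)\le s^{p'}_a.
\end{align}
By (\ref{mu}), there is $W$, independent of $S$, such that an index $p$ attains either maximum only when $t\ge pS-W$ (if $p>0$) and $t\le(p+1)S+W$ (if $p<2r$). Take $S>4W$. Then only the index $0$ occurs in the first zone, only $2r$ in the second, and only $p-1,p$ in the zone around $pS$. Now (\ref{slack}) follows from (\ref{between}).
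\end{proof}

The matching $M_r$ has maximum total delay, because it is optimal for all large $\kappa$. Apply Lemma \ref{dual} with weights $\tau_a$, and put $L_j=L-c_j$ and $L'_i=L-\hat c_i$. Then
\begin{align}\label{ends}
L_{j(a)}+\tau_a\le L'_{i(a)},\quad\text{with equality for }a\in M_r.
\end{align}
From now on, $S$ is fixed so large that Lemma \ref{orders} holds and $S/8$ exceeds $(nN+1)\tb+2$ and all $|c_j|,|\hat c_i|$.

\subsection{The linearized network}
Let $A_a(t)$, $a\in\mathcal A$, be smooth matrix functions on $\R$, everywhere invertible for $a\in\Gamma_1\cup\dots\cup\Gamma_r$. Define
\begin{align*}
&P_{D_i}v=\dot v,\qquad (P_av)(t)=-A_a(t)v(t-\tau_a),\\
&(Pw)_i=\sum_{i(a)=i}P_aw_{j(a)},\qquad \mathcal L(w,u)=Pw-u,
\end{align*}
where the sum runs over terms. Let $G_i\subset\R$ be open sets with
\begin{align}\label{ray}
[0,L]\subset\bigcup_{k=0}^N(G_i-kh_\ell)\quad\text{for all }i,\ell.
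\end{align}
We use the spaces of $\R^\nu$-valued test functions
\begin{align*}
&\mathcal X=\prod_jC_c^\infty(0,L_j),\qquad \mathcal Y=\prod_iC_c^\infty(0,L'_i),\\
&\mathcal U=\prod_iC_c^\infty\big((0,L'_i)\cap G_i\big),
\end{align*}
extended by zero to $\R$. Put
\begin{align}
\|f\|_\rho=\sup\big\{|f_i^{(k)}(t)|:\ 0\le k<\rho_i(t)\big\},
\end{align}
where the supremum is over all $i$, $t$ and integers $k$. The norms with orders $\sigma$, or with a constant added to all orders, are defined in the same way.

Let $X$ be the completion of $\mathcal X$ in $\|\cdot\|_\sigma$. Let $Y$ and $U$ be the completions of $\mathcal Y$ and $\mathcal U$ in $\|\cdot\|_\rho$. Since the sets $\{\rho_i>k\}$ and $\{\sigma_j>k\}$ are open, these are spaces of continuous functions. Elements of $X$ are $C^1$, because $\sigma_i\ge\rho_i+1$. If $u\in U$, then $u_i=0$ outside $G_i$.

Leibniz's rule gives the basic estimate. If $s_a\ge\eta'\ge0$ on the support of $P_av$, then for every constant $\varsigma\ge0$,
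\begin{align}\label{basic}
\|P_av\|_{\rho_{i(a)}+\varsigma+\eta'}\le C_\varsigma\|v\|_{\sigma_{j(a)}+\varsigma}.
\end{align}
Together with (\ref{ends}), this shows that $\mathcal L:X\times U\to Y$ is bounded.

\begin{lemma}\label{fred}
There are finitely many $\phi_k\in\mathcal Y$ such that
\begin{align*}
\mathcal L^+(w,u,c)=\mathcal L(w,u)+\sum_kc_k\phi_k
\end{align*}
has a bounded linear right inverse on $Y$. The range of $\mathcal L$ is closed.
\end{lemma}
\begin{proof}
We construct linear maps $Q:\mathcal Y\to\mathcal X\times\mathcal U$ and $K:\mathcal Y\to\mathcal Y$ with
\begin{align}\label{par}
\begin{gathered}
\mathcal LQ=I-K,\qquad \|Qf\|_{X\times U}\le C\|f\|_\rho,\\
\|Kf\|_{\rho+\varsigma+\eta}\le C_\varsigma\|f\|_{\rho+\varsigma}\quad(\varsigma\ge0).
\end{gathered}
\end{align}
We say that a map \emph{gains} if it satisfies the last estimate. Call a pair $(i,t)$ \emph{good} if such $Q,K$ exist on those $f\in\mathcal Y$ whose only nonzero component $f_i$ is supported in some fixed open interval $V$ around $t$. By a finite partition of unity, it suffices to prove that every pair with $t\in[0,L'_i]$ is good. If $t\in G_i$, take $Qf=(0,-f)$ and $K=0$.

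{\bf Step 1: one elimination.} Let $t$ lie in a zone of Lemma \ref{orders}, at distance more than $\tb+1$ from its boundary. Let $a\in M$ be the term with $i(a)=i$, and put $j=j(a)$. We define $w$ with only its $j$th component nonzero.

If $a$ is an arc, let $w_j(s)=-A_a(s+\tau_a)^{-1}f_i(s+\tau_a)$. Then $P_aw_j=f_i$.

If $a=D_i$, let $w_i=\chi Jf_i$. Here $\chi$ is a cutoff equal to $1$ near $\overline V$ and supported in a slightly larger interval. The primitive $Jf_i$ is chosen to vanish to the left of the support of $f_i$ if $t<L/2$, and to its right otherwise. Then $P_aw_i-f_i=\dot\chi Jf_i$ is a fixed test function times $\int f_i$, so it gains.

In both cases $w\in\mathcal X$ when $V$ is small. Near $0$, this holds because $M_0$ contains only derivatives and we integrate from the left. Near $L'_i$, it follows from the equality in (\ref{ends}) and the choice of primitive. Since $s_a=0$ near $t$, we also have $\|w\|_{\sigma+\varsigma}\le C_\varsigma\|f\|_{\rho+\varsigma}$.

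The other contributions to $Pw$ are $P_bw_j$ with $j(b)=j$ and $b\ne a$. None of these $b$ lies in $M$. Let $a'\in M'$ be the term with $j(a')=j$. By (\ref{slack}) and (\ref{basic}), all these contributions gain, except possibly the one with $b=a'$. Hence $(i,t)$ is good if $a'=a$.

If $a'\neq a$, the remaining contribution $f'=P_{a'}w_j$ satisfies $\|f'\|_{\rho+\varsigma}\le C_\varsigma\|f\|_{\rho+\varsigma}$. It is supported near the \emph{successor}
\begin{align}\label{succ}
\big(i(a'),\ t-\tau_a+\tau_{a'}\big).
\end{align}
Suppose that the successor is good, with map $Q'$. After shrinking $V$ and the cutoff, $Qf=(w,0)-Q'f'$ shows that $(i,t)$ is good.

{\bf Step 2: termination.} If $t\le S/2$ or $t\ge L-S/2$, use the corresponding end zone. There $M=M'$, so $(i,t)$ is good.

Otherwise $|t-pS|\le S/2$ for some $p\in\{1,\dots,2r\}$, and we use the matchings of that zone throughout. If $a'\ne a$, the successive pairs (\ref{succ}) follow the single alternating cycle of $M$ and $M'$. One tour takes at most $n$ steps and returns to equation $i$. It changes the time by
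\begin{align*}
\sum_{b\in M'}\tau_b-\sum_{b\in M}\tau_b=\pm h_\ell.
\end{align*}
During $N$ tours the time moves by at most $nN\tb<S/8$, so Step 1 remains applicable. Apply (\ref{ray}) at $t$ for the plus sign, and at $t-Nh_\ell$ for the minus sign. It shows that after at most $N$ tours we reach $(i,t')$ with $t'\in G_i$. This pair is good, hence so are all its predecessors. This proves (\ref{par}).

{\bf Step 3: compactness.} Extend $Q$ and $K$ to $Y$. Choose an integer $m$ with $m\eta\ge1+\max_i\max_{[0,2L]}\rho_i$. By (\ref{par}) and the Arzel\`a--Ascoli theorem, $K^m$ is compact on $Y$. Therefore
\begin{align*}
\mathcal LQ(I+K+\dots+K^{m-1})=I-K^m
\end{align*}
is a Fredholm operator. The range of $\mathcal L$ contains a closed subspace of finite codimension, so it is closed.

By density, the range of $I-K^m$ has a complement spanned by elements $\phi_k\in\mathcal Y$. The map $(f,c)\mapsto(I-K^m)f+\sum_kc_k\phi_k$ is onto and has finite-dimensional kernel. It thus has a bounded right inverse, which yields one for $\mathcal L^+$.
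\end{proof}

Lemma \ref{fred} and its proof are unchanged if a positive constant is added to all orders, and if all intervals $(0,L_j)$, $(0,L'_i)$ are shortened at both ends by the same $\gamma\le1$. We use this version to remove the functions $\phi_k$.

\begin{lemma}\label{onto}
If all $A_a$ are real analytic, then $\mathcal L:X\times U\to Y$ has a bounded linear right inverse.
\end{lemma}
\begin{proof}
Let $z\in Y^*$ annihilate the range of $\mathcal L$. Its components $z_i$ are distributions on $(0,L'_i)$ that vanish on $G_i$. We show that $z=0$.

Fix a small $\gamma>0$. Mark by a superscript $\gamma$ the spaces built with the shortened intervals, the orders $\sigma+1,\rho+1$, and the open sets
\begin{align*}
G_i^\gamma=\{t:[t-\gamma,t+\gamma]\subset G_i\}.
\end{align*}
By compactness of $[0,L]$, these sets satisfy (\ref{ray}) for small $\gamma$. Let $\phi_k\in\mathcal Y^\gamma$ and the right inverse $\mathcal R$ be given by Lemma \ref{fred} for these spaces.

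For $|\zeta|<\gamma$, put $z^\zeta(f)=z(f(\cdot-\zeta))$. The orders are Lipschitz, so $\|f(\cdot-\zeta)\|_\rho\le\|f\|_{\rho+1}$ for small $\gamma$. Thus $z^\zeta$ is continuous on $Y^\gamma$.

Let $\mathcal L_\zeta$ be the operator with coefficients $A_a(\cdot+\zeta)$. Translation by $\zeta$ maps $\mathcal X^\gamma\times\mathcal U^\gamma$ into $\mathcal X\times\mathcal U$ and carries $\mathcal L_\zeta$ to $\mathcal L$. Hence $z^\zeta$ annihilates $\mathcal L_\zeta(X^\gamma\times U^\gamma)$.

Near $\zeta=0$, the map $\zeta\mapsto A_a(\cdot+\zeta)$ is analytic into $C^m[0,2L]$ for every $m$. So $\mathcal L^+_\zeta$ is analytic in operator norm. On some interval $|\zeta|<\zeta_0\le\gamma$, it has the analytic right inverse $\mathcal R(\mathcal L^+_\zeta\mathcal R)^{-1}$. Let $c_k(\zeta,f)$ be the scalar components of this inverse applied to $f$, and put $\psi_k(\zeta)=z^\zeta(\phi_k)$. Then
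\begin{align}\label{rep}
z^\zeta(f)=\sum_kc_k(\zeta,f)\psi_k(\zeta),\qquad f\in\mathcal Y^\gamma.
\end{align}
The functions $\psi_k$ are smooth. Taking $f=\dot\phi_l$ gives
\begin{align*}
\psi_l'(\zeta)=-z^\zeta(\dot\phi_l)=-\sum_kc_k(\zeta,\dot\phi_l)\psi_k(\zeta).
\end{align*}
This is a finite linear system of differential equations with analytic coefficients, so the $\psi_k$ are analytic. By (\ref{rep}), $z^\zeta(f)$ is analytic on $|\zeta|<\zeta_0$ for \emph{every} $f\in\mathcal Y^\gamma$.

Suppose that $z_i$ vanishes on an open subinterval $V$ of $(\gamma,L'_i-\gamma)$. Let $t\in(\gamma,L'_i-\gamma)$ satisfy $\dist(t,V)<\zeta_0$. If $f$ has only an $i$th component, supported close enough to $t$, then $z^\zeta(f)=0$ on a nonempty open subset of $(-\zeta_0,\zeta_0)$. Analyticity gives $z(f)=0$, so $z_i$ vanishes near $t$.

By (\ref{ray}) at $S/2$, the set $G_i$ supplies a first interval $V$. Finitely many repetitions give $z_i=0$ on $(\gamma,L'_i-\gamma)$. Letting $\gamma\to0$ shows that $z$ vanishes on $\mathcal Y$, hence on $Y$.

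The range of $\mathcal L$ is closed, so $\mathcal L$ is onto. Apply Lemma \ref{fred} in the original spaces and choose a preimage under $\mathcal L$ of each $\phi_k$. This converts the right inverse of $\mathcal L^+$ into one of $\mathcal L$.
\end{proof}

\subsection{The nonlinear network}
\begin{proof}[Proof of Theorem \ref{t1}]
Let $\Omega=[-\tb,2L]$, and let the integer $m$ exceed all $\sigma_j$ on $\Omega$.

{\bf Step 1: smoothing.} Apply no control for a time $T_0\ge(m+2)\tb$, to be fixed in Step 3. Take $t_1=t_0+T_0$ as the new origin of time, and let $y^0$ be the uncontrolled slave. By Gronwall's inequality, for small $\delta$ it exists up to time $2$ and satisfies $|y^0-x|\le C\|e_{t_0}\|$. A solution of (\ref{master}) gains one derivative in each time $\tb$. Differentiating the equation repeatedly therefore gives
\begin{align*}
\|x\|_{C^{m+1}(\Omega)}\le C,\quad \|y^0-x\|_{C^{m+1}[-\tb,2]}\le C\|e_{t_0}\|,
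\end{align*}
with constants independent of $x$ and $t_0$.

Take a smooth $\chi$ equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. Put
\begin{align*}
\xi=x+\chi(y^0-x),\qquad g(t)=\dot\xi(t)-F(\xi[t]).
\end{align*}
Then $g$ is $C^m$ and supported in $[1,2+\tb]$, so $g\in Y$ by mollification. Moreover,
\begin{align}\label{small}
\|\xi-x\|_{C^m(\Omega)}+\|g\|_\rho\le C\|e_{t_0}\|.
\end{align}

{\bf Step 2: correction.} Let $\mathcal B$ be the set of solutions of (\ref{master}) on $\R$ that are bounded by $R$. Fix $\bar x\in\mathcal B$ and sets $G=(G_i)$ satisfying (\ref{ray}). Put $A_a(t)=\partial_aF_{i(a)}(\bar x[t])$. By Assumption \ref{a2} and Lemmas \ref{ana} and \ref{onto}, $\mathcal L$ has a bounded right inverse $\mathcal R$.

The function $y=\xi+w$ solves (\ref{slave}) exactly when
\begin{align}\label{fix}
\mathcal L(w,u)=H(w)-g,
\end{align}
where
\begin{align*}
H(w)(t)=F(\xi[t]+w[t])-F(\xi[t])-F'(\bar x[t])w[t].
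\end{align*}
For $w,v\in\mathcal X$, the difference $H_i(w)-H_i(v)$ equals
\begin{align*}
\int_0^1\Big(F_i'\big((\xi+v+s(w-v))[t]\big)-F_i'(\bar x[t])\Big)ds\;(w-v)[t].
\end{align*}
Differentiate this $k<\rho_i(t)$ times. The functions $w,v$ enter only through derivatives of order at most $k$ of their components $j(a)$, at times $t-\tau_a$ with $i(a)=i$. Since $s_a\ge0$, we have $k<\sigma_{j(a)}(t-\tau_a)$, so $\|\cdot\|_\sigma$ controls all these derivatives. The chain rule gives
\begin{align}\label{lip}
&\|H(w)-H(v)\|_\rho\\
&\le C\big(\|\xi-\bar x\|_{C^m(\Omega)}+\|w\|_\sigma+\|v\|_\sigma\big)\|w-v\|_\sigma\nonumber
\end{align}
whenever the sum in parentheses is less than $1$. For $w\in\mathcal X$, the function $H_i(w)$ is $C^m$ and, by (\ref{ends}), compactly supported in $(0,L'_i)$. Hence $H(w)\in Y$. This inclusion and (\ref{lip}) extend by density to small $w,v\in X$.

Put $(w,u)=\mathcal Rf$, so that (\ref{fix}) becomes $f=H(w)-g$. Since $H(0)=0$, there is $\delta_0=\delta_0(\bar x,G)>0$ with the following property. If
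\begin{align}\label{need}
\|\xi-\bar x\|_{C^m(\Omega)}\le2\delta_0,\qquad\|g\|_\rho\le\delta_0,
\end{align}
then $f\mapsto H(w)-g$ maps the ball $\|f\|_\rho\le2\|g\|_\rho$ into itself with Lipschitz constant at most $1/2$. Its fixed point gives a solution with $\|w\|_\sigma+\|u\|_\rho\le C\|g\|_\rho$. This solution has $y=y^0$ for $t\le0$ and $y=x$ for $t\ge2L$. Also, $u_i$ vanishes outside $G_i\cap(0,2L)$.

{\bf Step 3: uniformity.} Let $G_i$ be the union of the intervals $((k-1)\epsilon/2,(k+1)\epsilon/2)$, $k\in\Z$, that lie in $(E_i-t_1)\cap[-\epsilon,2L+\epsilon]$. Assumption \ref{a3} implies (\ref{ray}), and the resulting controls are admissible. Only finitely many $G$ arise in this way, so $\delta_0$ can be chosen to depend on $\bar x$ alone.

The elements of $\mathcal B$ have uniformly bounded derivatives of each order, and $\mathcal B$ is closed under locally uniform limits. Their restrictions therefore form a compact subset of $C^m(\Omega)$. Cover it by finitely many open balls with centers $\bar x$ and radii $\delta_0(\bar x)$.

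If $T_0$ is large enough, every master bounded by $R$ lies in one of these balls after the shift by $t_1$. Otherwise, take counterexamples with $T_0\to\infty$. By the derivative bounds, a subsequence converges in $C^m$ on compact intervals to an element of $\mathcal B$ outside all the balls, which is impossible.

Fix such a $T_0$. By (\ref{small}), condition (\ref{need}) holds for one of the centers once $\delta$ is small. Only finitely many pairs $(\bar x,G)$ are used, so (\ref{cost}) holds with a single constant. The theorem follows with $T^\star=T_0+2L$.
\end{proof}

\subsection{FnTSyn on an attractor with arbitrarily small control}
Let $z$ be a bounded solution of (\ref{master}) for $t\ge0$, and let $\mathcal K$ be the set of limit points of $z_t$ as $t\to\infty$. This compact $\omega$-limit set may be, for instance, a periodic orbit or a chaotic attractor with a dense forward orbit.

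\begin{theorem}\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold. For every $\bar u>0$ there are $\delta_1,T_2>0$ with the following property. Let $t_0\ge0$, $\dist(y_{t_0},\mathcal K)\le\delta_1$, and $\dist(x_t,\mathcal K)\le\delta_1$ for all $t\ge t_0$. Then an admissible control with $|u|\le\bar u$ gives $e(t)=0$ for $t\ge t_0+T_2$.

In particular, if the master and the uncontrolled slave both converge to $\mathcal K$, then FnTSyn is achievable with arbitrarily small controls.
\end{theorem}
\begin{proof}
Apply Theorem \ref{t1} with $R=\sup|z|+1$, and decrease $\delta$ so that $\delta\le1$ and $C^\star\delta\le\bar u$. Put $\delta_1=\delta/2$ and $T'=T^\star+\tb$. Using translates of $z$ as masters gives the following rule. If $\|\varphi-z_s\|\le\delta$ and $T\ge T'$, then the history $\varphi$ can be steered to $z_{s+T}$ in time $T$, from any starting time, with $|u|\le\bar u$.

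By compactness of $\mathcal K$, every tail of $z$ contains a finite segment that passes within $\delta/2$ of each point of $\mathcal K$. Let $[0,s_1]$ be such a segment. Choose $s_2>s_1$ and $s_3>s_2+T'$ with $\|z_{s_3}-z_{s_2}\|<\delta$. Then choose another such segment $[s_3,s_4]$.

By the rule, $y_{t_0}$ can be steered to $z_{s_3}$ in time at most $s_3$. Also, $z_{s_3}$ can be steered back to itself in time $s_3-s$ for every $s$ near $s_2$. These return times fill an interval. By concatenation, every time larger than or equal to some $T''$ is a return time.

Put $t_2=t_0+s_4+T''$, and choose $s'\in[s_3,s_4]$ with $\|z_{s'}-x_{t_2}\|\le\delta$. Steer the slave to $z_{s_3}$, and make it return there at time $t_2-(s'-s_3)$. The time available for this return is at least $T''$. Free evolution then gives $y_{t_2}=z_{s'}$, so $\|e_{t_2}\|\le\delta$. Theorem \ref{t1} completes the proof with $T_2=s_4+T''+T^\star$.
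\end{proof}

\section{Fixed time synchronization of neural networks via AIC and QC}\label{s4}
Consider the master NN
\begin{align}\label{nn}
\dot x_i(t)=&-d_ix_i(t)+\sum_{j=1}^na_{ij}f_j(x_j(t))\nonumber\\
&+\sum_{j=1}^nb_{ij}g_j(x_j(t-\tau_{ij}))+I_i,
\end{align}
where $d_i>0$, $\tau_{ij}>0$ and $I_i$ are constants. The slave obeys the same equation with $u_i$ added. The activations are bounded and real analytic, with Lipschitz constants $L_f,L_g$, and $g_j'>0$. We consider two cases.

\emph{Case 1 (heterogeneous delays).} The arcs $j\to i$ with $b_{ij}\ne0$ satisfy Assumption \ref{a1}, and $a_{ij}=0$ whenever $i\ne j$ and $b_{ij}=0$. Each delay-free arc is then a loop or parallel to a delayed arc, so it belongs to no optimal packing.

\emph{Case 2 (common delay).} All $\tau_{ij}$ equal $\tau$, the matrix $(b_{ij})$ is invertible, and all neurons share one schedule. We regard the NN as a single node, with echo lag $\tau$.

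Assumptions \ref{a1} and \ref{a2} hold in both cases. Put
\begin{align*}
\alpha_1&=\max_i\sum_j(L_f|a_{ij}|+L_g|b_{ij}|),\\
\alpha_2&=2\max_i\sum_j(|a_{ij}|\sup|f_j|+|b_{ij}|\sup|g_j|).
\end{align*}
Let $q$ be an odd nondecreasing quantizer with $|q(v)-v|\le\bar\gamma|v|$, where $\bar\gamma<1$. This includes the quantizer of \cite{LM}. With $v=e-e^*$, set $u_i=0$ outside $E_i$, and on $E_i$ set
\begin{align}\label{qc}
u_i=-\sgn(q(v_i))\big(\alpha_3|q(v_i)|+\alpha_4+\alpha_5|q(v_i)|^2\big).
\end{align}
This is the controller of \cite{LM} with a quadratic term and a set point $e^*$ added. Before a fixed time $T_1$ we take $e^*=0$. From $T_1$ on, $e^*$ is the error trajectory that Theorem \ref{t1} provides for the histories $x_{T_1},y_{T_1}$. Solutions are understood in the sense of Filippov.

\begin{theorem}\label{t3}
In Case 1 or Case 2, suppose Assumption \ref{a3} holds. Let every CTS have length at least $\underline\theta>0$ and every RTS length at most $\off$, where $\alpha_1\off<1$. Take any $\alpha_4,\alpha_5>0$, and take $\beta=(1-\bar\gamma)\alpha_3$ so large that
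\begin{align}\label{gain}
\vartheta=\alpha_1\off+\alpha_1/\beta+\exp(-\beta\underline\theta)<1.
\end{align}
For every $R_0>0$ there are $T_1,T^\star,C$ such that, whenever $\|x_0\|\le R_0$ and for every initial history of the slave, controller (\ref{qc}) is well defined and gives
\begin{align*}
\sup_{t\ge0}|e(t)|\le C\|e_0\|,\qquad e(t)=0\quad(t\ge T_1+T^\star).
\end{align*}
\end{theorem}
\begin{proof}
The master is bounded by $R=\max\{R_0,\max_i(\alpha_2+|I_i|)/d_i\}$. Take $\delta,C^\star,T^\star$ from Theorem \ref{t1}, with $\delta$ decreased so that $C^\star\delta\le\alpha_4$. As in \cite{LM}, the proof has two phases.

{\bf Phase I}: We show that, with $e^*=0$, the bound $\|e_t\|\le\delta$ is reached in a fixed time. Put $c=(1-\bar\gamma)^2\alpha_5$. Almost everywhere,
\begin{align}\label{di}
\frac{d|e_i|}{dt}\le\min\{\alpha_1\|e_t\|,\alpha_2\}-\mathbf 1_{E_i}\big(\beta|e_i|+c|e_i|^2\big).
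\end{align}
Let $\Delta=2\underline\theta+\off+\tb$ and $t\ge\Delta$. Let $t'\le t$ be the last time with $[t'-\underline\theta,t']\subset E_i$. Then $t-t'\le\off+\underline\theta$. The interval $(t',t]$ consists of at most one RTS, possibly incomplete, followed by at most an initial part of a CTS.

The function $\sqrt{\alpha_2/c}+1/(cs)$, $s>0$, is a supersolution of $\dot p=\alpha_2-cp^2$, and it bounds $|e_i(t')|$ with $s=\underline\theta$. The RTS adds at most $\alpha_2\off$. In a CTS, $|e_i|$ cannot increase while it exceeds $\sqrt{\alpha_2/c}$. Hence
\begin{align*}
|e(t)|\le B_0:=\sqrt{\alpha_2/c}+1/(c\underline\theta)+\alpha_2\off,\quad t\ge\Delta.
\end{align*}

Next let $B=\sup_{[t-\Delta,t]}|e|$. The linear terms in (\ref{di}) give $|e_i(t')|\le(\exp(-\beta\underline\theta)+\alpha_1/\beta)B$. The RTS adds at most $\alpha_1\off B$. In a CTS, $|e_i|$ cannot increase while it exceeds $\alpha_1B/\beta$. Thus $|e(t)|\le\vartheta B$.

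It follows that $B_k=\sup_{[k\Delta,(k+1)\Delta]}|e|$, $k\ge1$, satisfies $B_{k+1}\le\vartheta\max\{B_k,B_{k+1}\}$. Therefore $B_k\le\vartheta^{k-1}B_0$. Choose $k$ with $\vartheta^{k-1}B_0\le\delta$, and put $T_1=(k+1)\Delta$. Then $\|e_{T_1}\|\le\delta$ for all initial values of the slave.

{\bf Phase II}: We show that the slave follows the plan exactly. Let $y^*=x+e^*$ and $u^*$ be the trajectory and control from Theorem \ref{t1}. Then $|u^*|\le\alpha_4$, and $y-y^*$ has zero history at $T_1$. On an RTS, $u_i=u_i^*=0$. On a CTS, $\sgn(v_i)(u_i-u_i^*)\le0$ whenever $v_i\ne0$. Also, $d|v_i|/dt=0$ almost everywhere on $\{v_i=0\}$. Hence, for almost every $t\ge T_1$,
\begin{align*}
\frac{d|v_i|}{dt}\le\alpha_1\sup_{[T_1,t]}|v|.
\end{align*}
Gronwall's inequality gives $v=0$, which is indeed a Filippov solution because $|u^*|\le\alpha_4$. Thus $e=e^*$ vanishes for $t\ge T_1+T^\star$.

Finally, (\ref{di}) gives $\|e_t\|\le\exp(\alpha_1T_1)\|e_0\|$ up to time $T_1$, and (\ref{cost}) bounds the error afterwards.
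\end{proof}

\section{Examples}\label{s5}
{\bf Example 1 (long delays).} Take the weights of the three-neuron network in \cite{LM}, namely $d_i=1$, $b_{ij}=0.02$, $I_i=0$ and
\begin{align*}
(a_{ij})=\begin{pmatrix}1.25&-3.2&-3.2\\-3.2&1.1&-4.4\\-3.2&4.4&1\end{pmatrix}.
\end{align*}
Use the activations $f_j=g_j=\tanh$ and the delays
\begin{align*}
(\tau_{ij})=\begin{pmatrix}50&10&10\\10&10&40\\10&30&10\end{pmatrix}.
\end{align*}
The largest total delays of packings with one, two and three arcs are $50$, $70$ and $120$, each attained once. Hence $\Lambda(\kappa)=\max\{0,50\kappa-1,120\kappa-3\}$, with corners $1/50$ and $1/35$. Assumption \ref{a1} holds, and the echo lags are $50$ and $70$.

Control the neurons one at a time, each for $10^{-3}$ time units per period $T=\pi/30$. Here $\alpha_1=8.76$, and $\beta=10^4$ gives $\vartheta<0.92$ in (\ref{gain}). Theorem \ref{t3} yields FxTSyn, although the largest delay is $5\times10^4$ times the CTS. Theorems \ref{t1} and \ref{t2} apply even with $T=1000\pi$.

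The remaining examples have a single node and the schedule $E=\bigcup_{k\ge0}[kT,kT+\theta]$, where $0<\theta<T$.

{\bf Example 2 (resonance).} In Case 2, let $\tau/T=k_1/k_2$ in lowest terms. The multiples of $\tau$ modulo $T$ are the multiples of $T/k_2$. So Assumption \ref{a3} holds if $\theta>T/k_2$.

If $\theta<T/k_2$, put $V=(\theta,T/k_2)$. Then $V+k\tau$ avoids $E$ for all $k\ge0$. Suppose that $e=0$ on $V+k\tau$. The error equation, the invertibility of $(b_{ij})$ and the injectivity of $g_j$ give $e=0$ on $V+(k-1)\tau$. Thus FnTSyn forces the initial error to vanish on $V-\tau\subset[-\tau,0]$, and the conclusion of Theorem \ref{t1} fails. For every NN in Case 2, that conclusion therefore holds for all widths $\theta$ if and only if $\tau/T$ is irrational.

{\bf Example 3 (degenerate coupling).} Take $\dot y=y(t-\tau)^2+u$ with master $x=0$. Let $\tau/T$ be irrational and $\dist(\tau,T\Z)>\theta$. Only Assumption \ref{a2} fails. If $y(\cdot-\tau)$ is not identically zero on an RTS, then $y$ has different values at its two endpoints. So $y(t')\ne0$ at one endpoint $t'$. The time $t'+\tau$ lies inside an RTS, and the argument repeats. Since $\tau>\theta$, a nonzero constant initial history starts this process. For $\tau>T$, each step reaches a later RTS, so no admissible control achieves FnTSyn.

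{\bf Example 4 (smooth coefficients).} Analyticity cannot be weakened to smoothness in Lemma \ref{onto}. Let $0<\tau_1<\tau_2$, with $\tau_2/T$ irrational and $\dist(\tau_1,T\Z)>\theta$. Take a smooth $T$-periodic $z$ whose zero set is $[0,\theta]+T\Z$. Since $z(t)$ and $z(t+\tau_1)$ never vanish together, there are smooth $a_0,a_1$ with
\begin{align*}
\dot z(t)+a_0(t)z(t)+(a_1z)(t+\tau_1)+z(t+\tau_2)=0.
\end{align*}
For $Pw=\dot w-a_0w-a_1w(\cdot-\tau_1)-w(\cdot-\tau_2)$ and $G$ the interior of $E$, integration against $z$ annihilates the range of $\mathcal L$.

\section{Conclusion}\label{s6}
For analytic networks with generic constant delays and invertible extremal couplings, FnTSyn does not require the CTS to exceed the delays. If the schedule of every node is nonresonant with finitely many echo lags, exact synchronization is possible near each bounded master and between solutions that approach a common compact $\omega$-limit set. For the NNs of Section \ref{s4} with short RTS, a quantized controller with a planned set point achieves FxTSyn.

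Time-varying or unbounded delays, control of only some of the nodes, and explicit bounds on the control cost are not settled here.

\begin{thebibliography}{99}
\bibitem{BB} S. P. Bhat and D. S. Bernstein, ``Finite-time stability of continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol. 38, pp. 751--766, 2000.
\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, pp. 2106--2110, 2012.
\bibitem{LC} X. Liu and T. Chen, ``Synchronization of linearly coupled networks with delays via aperiodically intermittent pinning control,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 26, pp. 2396--2407, 2015.
\bibitem{Mei} J. Mei, M. Jiang, X. Wang, J. Han, and S. Wang, ``Finite-time synchronization of drive-response systems via periodically intermittent adaptive control,'' \emph{J. Franklin Inst.}, vol. 351, 2014.
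\bibitem{Jing} T. Jing, D. Zhang, J. Mei, and Y. Fan, ``Finite-time synchronization of delayed complex dynamic networks via aperiodically intermittent control,'' \emph{J. Franklin Inst.}, vol. 356, 2019.
\bibitem{LM} X. Liu and H. Ma, ``Adaptive finite time stability of delayed systems via aperiodically intermittent control and quantized control,'' arXiv:2002.08851, 2020.
\bibitem{Col} F. Colonius, ``On approximate and exact null controllability of delay systems,'' \emph{Syst. Control Lett.}, vol. 5, pp. 209--211, 1984.
\bibitem{OP} A. W. Olbrot and L. Pandolfi, ``Null controllability of a class of functional differential systems,'' \emph{Int. J. Control}, vol. 47, pp. 193--208, 1988.
\bibitem{BRS} P. Barkhayev, R. Rabah, and G. Sklyar, ``Conditions of exact null controllability and the problem of complete stabilizability for time-delay systems,'' arXiv:1912.00878, 2019.
\bibitem{ZFW} K.-K. Zhang, E. Fridman, and P. Wang, ``Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays,'' arXiv:2607.24595, 2026.
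\bibitem{BLR} C. Bardos, G. Lebeau, and J. Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol. 30, pp. 1024--1065, 1992.
\bibitem{Pry} J. D. Pryce, ``A simple structural analysis method for DAEs,'' \emph{BIT}, vol. 41, pp. 364--394, 2001.
\bibitem{AU} I. Ahrens and B. Unger, ``The Pantelides algorithm for delay differential-algebraic equations,'' arXiv:1908.01514, 2019.
\bibitem{BC} R. Bellman and K. L. Cooke, \emph{Differential-Difference Equations}. Academic Press, 1963.
\bibitem{HR} J. K. Hale and G. Raugel, ``Regularity, determining modes and Galerkin methods,'' \emph{J. Math. Pures Appl.}, vol. 82, pp. 1075--1136, 2003.
\bibitem{JL1} R. Joly and C. Laurent, ``Stabilization for the semilinear wave equation with geometric control condition,'' \emph{Anal. PDE}, vol. 6, pp. 1089--1119, 2013.
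\bibitem{OGY} E. Ott, C. Grebogi, and J. A. Yorke, ``Controlling chaos,'' \emph{Phys. Rev. Lett.}, vol. 64, pp. 1196--1199, 1990.
\bibitem{JL2} R. Joly and C. Laurent, ``A note on the semi-global controllability of the semilinear wave equation,'' arXiv:1209.2605, 2012.
\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{Nus} R. D. Nussbaum, ``Periodic solutions of analytic functional differential equations are analytic,'' \emph{Michigan Math. J.}, vol. 20, pp. 249--255, 1973.
\end{thebibliography}
\end{document}
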